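\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Solve}{\textsc{Solve}}
\DeclareMathOperator{\gap}{gap}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Oracle-Efficient Translation and Scale Invariant Algorithm for Adversarial Multi-Armed Bandits with $T^{4/7}$ Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider adversarial $M$-armed bandits against an arbitrary class of arm selection sequences that can be accessed only through an offline optimization oracle. This is the transductive contextual bandit problem, for which the best known regret of an oracle-efficient algorithm has been of order $T^{2/3}$ since 2016. We lower the exponent to $4/7$. For every class of at most $e^W$ sequences and every loss sequence fixed in advance, our algorithm has expected regret $\widetilde O(DM^{3/7}W^{13/14}T^{4/7})$ with $O(T\log T)$ oracle calls per round. Here $D$ is the range of the losses. It is unknown to the algorithm, whose selections are unchanged by translating or scaling the losses. The algorithm separates estimation from selection. A perturbed leader, played only rarely, estimates the past losses of all good sequences. These estimates are consulted at a few checkpoints, and the rounds between checkpoints are handled recursively. A single heavy-tailed perturbation potential pays for all the recursive calls. Whether $\sqrt T$ regret is attainable remains open.
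\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Preliminaries}
In the adversarial multi-armed bandit problem \cite{auer}, a learner selects one of $M$ arms in each of $T$ rounds and sees only the loss of that arm. Its performance is measured against a \emph{competition class}, which is a set of deterministic arm sequences. Fixed arms, sequences with few switches, and policies applied to a given stream of contexts are all competition classes. Useful classes are usually too large to list, so the question is how much regret can be avoided in a reasonable running time.

\subsection{Adversarial Multi-armed Bandit Problem}
For a class of $e^W$ sequences and losses in $[0,1]$, Exp4 has regret $O(\sqrt{WMT})$ \cite{auer}, but it keeps one weight per sequence. Gokcesu and Gokcesu \cite{gokcesu} obtain a bound of this form for general competition classes without knowing the location or the scale of the losses. Related results for fixed arms appear in \cite{hadiji,putta,chen}. The algorithm of \cite{gokcesu} saves computation by merging sequences into equivalence classes. It is therefore efficient when the competitions are paths through a small state space.

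Many classes have no such description, and the standard substitute is an \emph{optimization oracle} \cite{kalai}. Given a table of losses, the oracle returns the best sequence in the class. An algorithm is \emph{oracle-efficient} if it runs in polynomial time when each oracle call counts as one step. A class of arm sequences is the same object as a policy class evaluated on a known sequence of contexts, so this model is also called the \emph{transductive} contextual bandit problem. Some advance knowledge of this kind is needed, since an oracle does not suffice against arbitrary unknown contexts \cite{hazan}.

\subsection{Oracle-Efficient Regret Bounds}
With full information, the transductive problem was studied in \cite{kakade}, and regret of order $\sqrt T$ follows from filling the future rounds with random losses \cite{cesa,relax}. With bandit feedback, the first oracle-efficient bounds were of order $T^{3/4}$ \cite{bistro,sks}. Syrgkanis, Luo, Krishnamurthy and Schapire \cite{slks} obtained $O((MT)^{2/3}W^{1/3})$ against a non-adaptive adversary, both for known and for i.i.d.\ contexts. They left the gap to $\sqrt T$ as an open problem.

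Later progress concerns i.i.d.\ contexts. Banihashem, Hajiaghayi, Shin and Springer \cite{bhss} improved the bound to $O(T^{2/3}(MW)^{1/3})$. Banihashem and Hajiaghayi \cite{bh} recently obtained near-optimal regret when the context distribution can be sampled, and Buzaglo and Hazan \cite{buzaglo} treat an unknown distribution. For i.i.d.\ contexts, the current round looks like a typical future round. A fixed class of arm sequences has no such symmetry, and to our knowledge the exponent $2/3$ of \cite{slks} has remained the best one for it.

\subsection{Contributions and Organization}
We give an oracle-efficient algorithm with regret $\widetilde O(DM^{3/7}W^{13/14}T^{4/7})$ in the transductive model of \cite{slks}. It applies to every competition class and has the translation and scale invariance of \cite{gokcesu}.

The exponent arises as follows, ignoring $M$, $W$ and logarithms. An algorithm with regret $T^{2/3}$ that is played in only a fraction $\omega$ of the rounds costs $(\omega T)^{2/3}$. With an exploration bonus, it also estimates the cumulative loss of every good sequence to within $\sqrt{T/\omega}$. The two quantities balance at $T^{4/7}$. Each use of the estimates costs their error again, so we use them at only polylogarithmically many checkpoints and recurse in between. Most of the work goes into showing that the recursive calls are cheap in total, although some of them may be expensive.

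Several ingredients are known. The potential is a random playout \cite{cesa,relax,bistro}, and perturbations with tail index two are used for ordinary bandits in \cite{honda}. The bonus is that of Exp3.P and Exp4.P \cite{auer,exp4p}. Bounding the variance of a policy's estimate by its estimated suboptimality comes from \cite{dudik,monster}. Paying for a parameter increase with negative regret appears in \cite{corral,zhang}. Our treatment of the unknown range adapts \cite[Lemma 6]{gokcesu}. The new parts are the separation of estimation from selection and the recursion that it supports.

Section~\ref{sec:problem} defines the problem and Section~\ref{sec:method} presents the algorithm. Section~\ref{sec:regret} proves the regret bound. Section~\ref{sec:conc} gives consequences and limitations.

\section{Problem Description}\label{sec:problem}
Let $M,T\geq2$. A competition is a sequence $S=[s_1,\ldots,s_T]$ of arms in $\{1,\ldots,M\}$, and $\C$ is a nonempty set of competitions. The learner knows $M$, $T$ and an integer $W\geq\max\{1,\log|\C|\}$.

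The real losses $l_{t,m}$ are arbitrary but fixed before the game. In round $t$, the learner selects a random arm $i_t$ and observes only $l_{t,i_t}$. Its regret against $S\in\C$ is
\[
R_S=\sum_{t=1}^T(l_{t,i_t}-l_{t,s_t}).
\]
The range $D=\max_{t,m}l_{t,m}-\min_{t,m}l_{t,m}$ is unknown.

A \emph{score} is a function $F(S)=\sum_{t=1}^Tf_{t,s_t}$ on $\C$, represented by its real $T\times M$ table. Constants and linear combinations of scores are scores. We write
\[
\min F=\min_{S\in\C}F(S),\qquad \gap F=F-\min F.
\]
For a set $U$ of rounds, $l_U$ is the score $l_U(S)=\sum_{t\in U}l_{t,s_t}$.

The learner accesses $\C$ only through an oracle that returns a minimizer of a given score, with a fixed rule for ties. Arithmetic operations and draws of scalar random variables have unit cost.

\section{The Algorithm}\label{sec:method}
We first assume losses in $[0,1]$ and remove this assumption in Section~\ref{sec:range}. The algorithm uses the constants
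\begin{equation}\label{eq:const}
\begin{gathered}
\Lambda=\lceil\log_2T\rceil+2,\qquad B=(9\Lambda^2)^{14},\qquad \kappa=\frac1{8B},\qquad Q=48^2MW\Lambda,\\
H=(128B^2)^3Q,\qquad \alpha_h=\sqrt H\,(9\Lambda^2)^h,\qquad \sigma_h=24\Lambda^2\alpha_h .
\end{gathered}
\end{equation}
Its main routine is $\Solve(h,U,F)$, which selects arms in a set $U$ of at most $HB^h$ rounds. The score $F$ is a handicap: the routine is allowed an extra regret of $\gap F(S)$ against $S$. The top-level call uses $F=0$ and the least $h\geq0$ with $HB^h\geq T$. Different calls use independent randomness. Algorithm~\ref{alg:solve} gives a summary.

\begin{algorithm}[t]
\caption{$\Solve(h,U,F)$}\label{alg:solve}
\begin{algorithmic}[1]
\STATE Set $\Gamma=\gap F/(3\Lambda^2)$, find a minimizer $b$ of $\Gamma$, and split $U$ into shells.
\FOR{each shell, of size $n$ and level $\theta$, separately on its own rounds}
\IF{$n\leq\max\{\theta,H\}$}
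\STATE Select $b_t$ in every round $t$ of the shell.
\ELSE
\STATE Set $z=\min\{(n/\theta)^{1/3},(n/H)^{1/7}\}$ and $x=\lceil64B^2z^2\rceil$.
\WHILE{rounds remain and $Qx^3/n\leq1/8$}
\STATE Run a new explorer and follower on the remaining rounds, until the alarm or the end of the shell.
\STATE Set $x\leftarrow2x$.
\ENDWHILE
\STATE On any remaining rounds, run a new explorer with $\Gamma$ replaced by $0$ and no alarm. Draw from its distribution $q_t$ also in the rounds that it does not take.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Perturbations and Shells}
Let $\varepsilon_{t,m}$ be uniform signs and let $\rho_t$ satisfy $\Prb(\rho_t\geq y)=y^{-2}$ for $y\geq1$, all independent. The perturbation on a set $U$ of rounds is the random score
\[
Z_U(S)=\sum_{t\in U}\rho_t\,\varepsilon_{t,s_t}.
\]

Given a score $\Gamma$ with minimizer $b$, the \emph{flip cost} of round $t$ is
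\[
u_t=\min\{\gap\Gamma(S):S\in\C,\ s_t\neq b_t\},
\]
or $\infty$ if there is no such $S$. We split $U$ into $\Lambda$ \emph{shells} according to which of the intervals
\[
[0,1),\ [1,2),\ [2,4),\ \ldots,\ [2^{\Lambda-3},2^{\Lambda-2}),\ [2^{\Lambda-2},\infty]
\]
contains $u_t$. The \emph{level} $\theta$ of a shell is the left endpoint of its interval, and we read $n/0$ as $\infty$. The shell of round $t$ is found with one oracle call, by adding $2^{\Lambda-2}$ to the entry $(t,b_t)$ of the table. For the score $\Gamma$ of Algorithm~\ref{alg:solve},
\begin{equation}\label{eq:level}
\Gamma\geq0,\qquad\Gamma(b)=0,\qquad\Gamma(S)\geq\theta\ \text{ if $S$ differs from $b$ on a shell of level $\theta$}.
\end{equation}

Each run in lines 8 and 11 is an \emph{epoch}. In the next two subsections, $U$ denotes the rounds of the shell that remain at the start of the epoch, and $n\geq|U|$ is the size of the whole shell.

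\subsection{The Explorer}
The explorer has an integer parameter $x\geq2$, and uses
\[
\omega=\frac{Qx^3}{n}\leq1,\qquad \nu=\frac{\omega}{Mx}=\frac{Qx^2}{Mn}.
\]
It keeps two scores: the estimated loss $\hat L_t$ and the bonus $V_t$. They are the sums of the vectors $\hat l$ and $v$ defined below over the rounds of $U$ up to $t$. Let $U_{>t}$ be the set of rounds of $U$ after $t$.

In round $t\in U$, the explorer calls the oracle on
\begin{equation}\label{eq:leader}
\Gamma+\hat L_{t-1}-V_{t-1}+16\nu^{-1/2}Z_{U_{>t}}
\end{equation}
for $M(x-1)$ independent draws of the perturbation. If $N_{t,m}$ of the answers select arm $m$ in round $t$, it sets
\[
q_{t,m}=\frac{1+N_{t,m}}{Mx},\qquad v_{t,m}=\frac1{1+N_{t,m}}.
\]
An independent coin $\chi_t$ equals $1$ with probability $\omega/(1+\omega)$. If $\chi_t=1$, the explorer \emph{takes} the round and selects $i_t\sim q_t$. We define
\[
\hat l_{t,m}=\frac{\chi_t\mathbf 1\{i_t=m\}\,l_{t,m}}{\omega q_{t,m}},\qquad l'_{t,m}=(1-\chi_t)l_{t,m}.
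\]
Thus $l'$ is the loss that is left to the follower. Given the past and $q_t$, both $\hat l_{t,m}$ and $l'_{t,m}$ have mean $l_{t,m}/(1+\omega)$.

The explorer raises an \emph{alarm}, which ends the epoch, after the first round $t$ with
\begin{equation}\label{eq:alarm}
\min(\Gamma+\hat L_t)-\min(\Gamma+\hat L_t-V_t)\geq144\,n/x .
\end{equation}
For the analysis of that epoch, we set $\hat l=v=l'=0$ after the alarm. The explorer never uses the follower's selections or observations.

\subsection{The Follower}
The follower splits $U$ into consecutive blocks $U_1,\ldots,U_B$ of at most $HB^{h-1}$ rounds each, some of which may be empty. Let $\hat L^j$ be the explorer's estimate after block $j$, with $\hat L^0=0$. Put $r=(1+\kappa)/(1-\kappa)$ and, for $0\leq j\leq B$,
\[
Y_j=\bigcup_{k>j}U_k,\qquad \beta_j=\tfrac12+4\kappa j,\qquad \zeta_j=r^{B-j}\sigma_{h-1},\qquad G_j=\gap(\beta_j\Gamma+\hat L^j).
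\]
In the first round of block $j$, the follower draws one fresh perturbation and starts $\Solve(h-1,U_j,F_j)$ with
\begin{equation}\label{eq:child}
F_j=(1-\kappa)G_{j-1}+\zeta_{j-1}Z_{Y_j}.
\end{equation}
This call selects the arm whenever $\chi_t=0$. When $\chi_t=1$, its selection is ignored and it is told that the loss was zero. It therefore faces the losses $l'$. When $h=0$, every shell has at most $H$ rounds, so the recursion stops.

\subsection{Unknown Translation and Scale}\label{sec:range}
For general losses, we make round $1$ a \emph{probe}, and each later round a probe independently with probability $p=\min\{1,\sqrt{M/T}\}$. In a probe we select a uniformly random arm. Let $I$ be the smallest interval containing the losses observed in probes so far.

We keep a window $J\supseteq I$. After round $1$, and whenever a probe falls outside $J$, we reset $J$ to the interval with the same center as $I$ and three times its length. We then restart the top-level call on the remaining rounds. Outside probes, this call selects the arm. It receives the loss clipped to $J$ and mapped increasingly and affinely from $J$ onto $[0,1]$. It receives zero in probes and whenever $J$ is a single point.

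\section{Parameter Design and Regret Analysis}\label{sec:regret}
We bound the regret of each call by a potential that telescopes over blocks. We study this potential first, and then the explorer, the follower and the epochs. Losses lie in $[0,1]$ until Theorem~\ref{thm:main}.

\subsection{Notations and Definitions}
\begin{enumerate}
\item $\log$ is the natural logarithm and $y_+=\max\{y,0\}$. The notation $\widetilde O$ hides a fixed power of $\log T$.
\item The \emph{credit} of a set $U$ of rounds is
\[
\Psi_U(F,\sigma)=\min F-\E\min(F+\sigma Z_U).
\]
\item Property $(\mathrm P_h)$ states that $\Solve(h,U,F)$ satisfies
\begin{equation}\label{eq:P}
\E\sum_{t\in U}l_{t,i_t}-l_U(S)\leq\gap F(S)+\Psi_U(F,\sigma_h)
\end{equation}
for all $U$ with $|U|\leq HB^h$, all scores $F$, all fixed losses in $[0,1]$ and all $S\in\C$.
\item Within an epoch, $\A$ is the event of an alarm, $\tau$ is the last round of the epoch, and $L'_t$ is the sum of $l'$ over the rounds of $U$ up to $t$. Statements about one epoch are conditional on the history before it.
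\end{enumerate}

\subsection{Performance Analysis}
The credit of all the rounds together is small. On the other hand, any set with many cheap flips carries a large credit.

\begin{lemma}\label{lem:credit}
For every score $F$ and every $\sigma>0$, the following hold.
\begin{enumerate}
\item[(a)] $\Psi_U(F,\sigma)$ is nonnegative and nondecreasing in $U$ and in $\sigma$. For constants $k>0$ and $c$, we have $\Psi_U(kF+c,k\sigma)=k\Psi_U(F,\sigma)$.
\item[(b)] $\Psi_U(F,\sigma)\leq3\sigma\sqrt{|U|W\Lambda}$.
\item[(c)] If $n\geq1$ rounds of $U$ have flip cost at most $\theta$ under $F$, then
\[
\Psi_U(F,\sigma)\geq\tfrac18\min\{\sigma\sqrt n,\ \sigma^2n/\theta\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The minimum is concave, and the perturbations of different rounds are independent and centered. Jensen's inequality gives nonnegativity and monotonicity in $U$. As a function of $\sigma$, the credit is convex, nonnegative and zero at zero, hence nondecreasing. The identity follows from the definition.

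(b) Let $n=|U|\geq1$. Given $\rho=(\rho_t)_{t\in U}$, each $Z_U(S)$ is sub-Gaussian with variance proxy $\|\rho\|_2^2$. Hence
\[
\Psi_U(F,\sigma)\leq\sigma\,\E\max_{S\in\C}(-Z_U(S))\leq\sigma\sqrt{2W}\,\E\|\rho\|_2 .
\]
We have $\E\min\{\rho_t^2,n\}=1+\log n$ and $\E(\rho_t-\sqrt n)_+=1/\sqrt n$. Splitting each $\rho_t$ at $\sqrt n$ gives $\E\|\rho\|_2\leq\sqrt{n(1+\log n)}+\sqrt n\leq2\sqrt{n\Lambda}$.

(c) Condition on $\rho$, and let $t$ have the largest $\rho_t$ among the $n$ rounds. Let $b$ be the minimizer that defines the flip costs, and choose $S$ with $s_t\neq b_t$ and $\gap F(S)\leq\theta$. Remove the other rounds by Jensen's inequality and restrict the minimum to $\{b,S\}$. This gives
\[
\Psi_U(F,\sigma)\geq\E\big(\sigma\rho_t(\varepsilon_{t,b_t}-\varepsilon_{t,s_t})-\theta\big)_+=\tfrac14\E(2\sigma\rho_t-\theta)_+ .
\]
Let $y=\max\{\sqrt n,\theta/\sigma\}$. Then $\Prb(\rho_t\geq y)\geq1-e^{-n/y^2}\geq n/(2y^2)$ and $2\sigma y-\theta\geq\sigma y$. The credit is therefore at least $\sigma n/(8y)$.
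\end{proof}

\subsection{Designing the Exploration Rate}
The next lemma bounds the loss of the explorer. An alarm improves the bound, and this improvement will pay for the following epoch.

\begin{lemma}\label{lem:cost}
For every $S\in\C$,
\[
\frac1{1+\omega}\,\E\sum_{t\in U,\,t\leq\tau}\langle q_t,l_t\rangle\leq\Gamma(S)+\E\,l'_U(S)+\frac nx\big(4-144\,\Prb(\A)\big).
\]
If the alarm is disabled, the same holds with $\Prb(\A)=0$.
\end{lemma}
\begin{proof}
Let $\sigma=16\nu^{-1/2}$ and
\[
\Phi_t=\E_Z\min(\Gamma+\hat L_t-V_t+\sigma Z_{U_{>t}}),
\]
where $Z$ is independent of everything else. Fix a round $t\in U$ and a past without an alarm.

For the moment, also fix $Z_{U_{>t}}$. Let $F$ be the score \eqref{eq:leader}, let $a$ be the arm of its minimizer in round $t$, and let $u$ be the flip cost of that round. Since $\hat l_t\geq0$ and $0\leq v_t\leq1$,
\begin{align*}
\min(F+\hat l_t-v_t)&\geq\min F+\min\{\hat l_{t,a}-v_{t,a},\ u-1\}\\
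&\geq\min F+\hat l_{t,a}-v_{t,a}-(\hat l_{t,a}+1-u)_+ .
\end{align*}
The variable $\hat l_{t,a}+1$ has mean at most $2$ and second moment at most $1/\nu+3\leq4/\nu$. Using $(y-u)_+\leq y^2/(4u)$ and then Lemma~\ref{lem:credit}(c), we get
\[
\E(\hat l_{t,a}+1-u)_+\leq\min\{2,1/(\nu u)\}\leq\Psi_{\{t\}}(F,\sigma).
\]

Now average over $Z_{U_{>t}}$, and let $p_m=\Prb(a=m)$. The average of $\min F-\Psi_{\{t\}}(F,\sigma)$ is $\Phi_{t-1}$, so
\[
\E\Phi_t-\Phi_{t-1}\geq\frac{\langle p,l_t\rangle}{1+\omega}-\sum_mp_m\E v_{t,m}.
\]
The count $N_{t,m}$ is binomial with parameters $k=M(x-1)$ and $p_m$. Therefore
\[
p_m\E v_{t,m}=\frac{1-(1-p_m)^{k+1}}{k+1},
\]
and these terms sum to at most $M/(k+1)\leq2/x$. Also $\E\langle q_t,l_t\rangle\leq\langle p,l_t\rangle+1/x$. Together,
\[
\frac{\E\langle q_t,l_t\rangle}{1+\omega}\leq\E\Phi_t-\Phi_{t-1}+\frac3x .
\]

Sum this inequality up to the bounded stopping time $\tau$. By Lemma~\ref{lem:credit}(b),
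\[
-\Phi_0=\Psi_U(\Gamma,\sigma)\leq48\sqrt{nW\Lambda/\nu}=n/x.
\]
By Jensen's inequality, $V_\tau\geq0$ and \eqref{eq:alarm},
\[
\Phi_\tau\leq\min(\Gamma+\hat L_\tau-V_\tau)\leq\Gamma(S)+\hat L_\tau(S)-144(n/x)\mathbf 1_{\A}.
\]
Finally, $\E\hat L_\tau(S)=\E\,l'_U(S)$.
\end{proof}

Throughout an epoch, the estimates are accurate for all sequences that look good.

\begin{lemma}\label{lem:accuracy}
Let $\epsilon=146\,nx^{-3/2}$ and $g_t=\gap(\Gamma+\hat L_t)$. If the alarm is enabled, then with probability at least $1-1/T$,
\[
|\hat L_t(S)-L'_t(S)|\leq\epsilon+x^{-1/2}g_t(S)\qquad\text{for all $t$ and all $S\in\C$}.
\]
\end{lemma}
\begin{proof}
Fix $S$. Given the past and $q_t$, the increment $\hat l_{t,s_t}-l'_{t,s_t}$ is centered and has absolute value at most $1/\nu$. Its second moment is at most $1/(\omega q_{t,s_t})+1\leq2v_{t,s_t}/\nu$.

Let $\lambda=\nu/(2\sqrt x)$. Since $e^y\leq1+y+y^2$ for $|y|\leq1$, both processes
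\[
\exp\big(\pm\lambda(\hat L_t(S)-L'_t(S))-2\lambda^2V_t(S)/\nu\big)
\]
are supermartingales. By Ville's inequality and a union bound, with probability at least $1-1/T$, for all $t$ and $S$,
\[
|\hat L_t(S)-L'_t(S)|\leq\frac{V_t(S)}{\sqrt x}+\frac{2\sqrt x\,\log(2|\C|T)}{\nu}\leq\frac{V_t(S)}{\sqrt x}+nx^{-3/2}.
\]
The last step uses $\log(2|\C|T)\leq2W\Lambda$.

As long as \eqref{eq:alarm} fails, we have $V_t(S)\leq g_t(S)+144n/x$. In the round of the alarm, $V_t(S)$ grows by at most $1$ and $g_t(S)$ falls by at most $1/\nu$. Since $1+1/\nu\leq2/\nu\leq n/x$, we always have $V_t(S)\leq g_t(S)+145n/x$. Substituting this bound completes the proof.
\end{proof}

\subsection{Designing the Handicaps}
The handicaps \eqref{eq:child} are chosen to absorb the errors in Lemma~\ref{lem:accuracy}. The decrease of $\zeta_j$ absorbs the error proportional to the gap. When the level of the shell is high enough, the increase of $\beta_j$ also absorbs the error $\epsilon$.

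\begin{lemma}\label{lem:follower}
Assume $(\mathrm P_{h-1})$ and $x\geq64B^2$. Let $\delta=0$ if $2\epsilon\leq\kappa\theta$, and $\delta=\epsilon$ otherwise. For every $S\in\C$, the expected loss of the follower in the epoch is at most
\[
\E\,l'_U(S)+2\Gamma(S)+\Psi_U(\Gamma,3\sigma_{h-1})+3B\delta+1.
\]
\end{lemma}
\begin{proof}
Condition on the entire run of the explorer. This fixes $l'$ and all the scores $G_j$. It does not change the law of the follower's randomness, because the losses are fixed and the explorer ignores the follower. Thus $(\mathrm P_{h-1})$ applies to every block. After an alarm, we imagine the calls continuing on zero losses.

The failure event of Lemma~\ref{lem:accuracy} contributes at most $1$ to the expected loss, and the other terms of the bound are nonnegative. We may therefore assume that the estimates are accurate. Let $L'^j$ be the sum of $l'$ over the first $j$ blocks.

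\emph{Step 1: comparing estimates with losses.} We claim that there are numbers $\mu_0=0,\mu_1,\ldots,\mu_B$ such that, on $\C$,
\begin{equation}\label{eq:compare}
|\beta_j\Gamma+L'^j-\mu_j-G_j|\leq\kappa G_j+2\kappa\Gamma+\delta .
\end{equation}
Write $d=L'^j-\hat L^j$ and $c_j=\min(\beta_j\Gamma+\hat L^j)$. The left side of \eqref{eq:compare} is $|d+c_j-\mu_j|$. Since $\Gamma\geq0$ and $0\leq\beta_j\leq1$, we have $\gap(\Gamma+\hat L^j)\leq G_j+\Gamma$. Since $x^{-1/2}\leq\kappa$, Lemma~\ref{lem:accuracy} gives
\[
|d|\leq\epsilon+\kappa(G_j+\Gamma).
\]
If $\delta=\epsilon$, take $\mu_j=c_j$.

If $\delta=0$, let $\bar d$ be the point of $[-\epsilon,\epsilon]$ nearest to $d(b)$, and take $\mu_j=c_j+\bar d$. For a sequence $S'$ that differs from $b$ on $U$, \eqref{eq:level} gives $2\epsilon\leq\kappa\Gamma(S')$, and \eqref{eq:compare} follows. For a sequence $S'$ that agrees with $b$ on $U$,
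\[
|d(S')-\bar d|=|d(b)-\bar d|\leq\kappa G_j(b)\leq\kappa G_j(S').
\]
Both choices give $\mu_0=0$, and the claim is proved.

Apply \eqref{eq:compare} at $j-1$ and at $j$. Since $\beta_{j-1}+2\kappa=\beta_j-2\kappa$, we obtain
\begin{align}
(1-\kappa)G_{j-1}+l'_{U_j}&\leq(\beta_j-2\kappa)\Gamma+L'^j-\mu_{j-1}+\delta\nonumber\\
&\leq(1+\kappa)G_j+\mu_j-\mu_{j-1}+2\delta.\label{eq:step}
\end{align}

\emph{Step 2: telescoping the credits.} Let $P_j=\Psi_{Y_j}((1-\kappa)G_j,\zeta_j)\geq0$. Apply $(\mathrm P_{h-1})$ to block $j$ given $F_j$, with the competition that minimizes $F_j+l'_{U_j}$. Since $\zeta_{j-1}\geq\sigma_{h-1}$, the expected loss on this block is at most
\[
\E\min(F_j+l'_{U_j})-\E\min(F_j+\zeta_{j-1}Z_{U_j}).
\]
The second expectation equals $-P_{j-1}$. By \eqref{eq:step}, the first is at most
\[
\mu_j-\mu_{j-1}+2\delta+\E\min\big((1+\kappa)G_j+\zeta_{j-1}Z_{Y_j}\big).
\]
Since $1+\kappa=r(1-\kappa)$ and $\zeta_{j-1}=r\zeta_j$, the last expectation equals $-rP_j\leq-P_j$. Summing over the blocks bounds the loss by $\mu_B+2B\delta+P_0$.

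As $\beta_B=1$ and $G_B\geq0$, \eqref{eq:compare} gives $\mu_B\leq l'_U(S)+2\Gamma(S)+\delta$. As $G_0=\Gamma/2$, Lemma~\ref{lem:credit}(a) gives
\[
P_0=\frac{1-\kappa}2\,\Psi_U\Big(\Gamma,\frac{2r^B}{1-\kappa}\sigma_{h-1}\Big)\leq\Psi_U(\Gamma,3\sigma_{h-1}).
\]
Here we used $\kappa\leq1/16$ and $r^B\leq e^{2\kappa B/(1-\kappa)}\leq e^{4/15}$.
\end{proof}

\subsection{Designing the Epochs}
We now add up the epochs of one shell.

\begin{lemma}\label{lem:shell}
Assume $(\mathrm P_{h-1})$. Let $X$ be a shell of level $\theta$ and size $n>\max\{\theta,H\}$. For every $S\in\C$, the expected regret on $X$ is at most
\[
3\Lambda\Gamma(S)+\Lambda\Psi_X(\Gamma,3\sigma_{h-1})+\min\{H(n/\theta)^{4/3},\ H^{3/7}n^{4/7}\}.
\]
\end{lemma}
\begin{proof}
The last term is $Hz^4$, where $z\geq1$ is defined in Algorithm~\ref{alg:solve}. Index the parameters of epoch $k$ by $k$. We have $64B^2z^2\leq x_1\leq128B^2z^2$ and $Hz^7\leq n$, so
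\[
1/T\leq\omega_1\leq Hz^6/n\leq1.
\]
An alarm can occur only when $\omega_k\leq1/8$, and then $\omega_{k+1}=8\omega_k$. Hence every epoch has $\omega_k\leq1$, and there are at most $\Lambda$ epochs.

Consider an epoch with a follower. The expected loss of $S$ during the epoch is $(1+\omega)\E\,l'_U(S)$. The expected loss in the rounds taken by the explorer is $\omega$ times the left side of Lemma~\ref{lem:cost}. Add Lemma~\ref{lem:follower} and use $\omega n/x=Qx^2\geq1$. The expected regret of the epoch is then at most
\begin{equation}\label{eq:epoch}
3\Gamma(S)+\Psi_X(\Gamma,3\sigma_{h-1})+3B\delta_k+36Qx_k^2-36Qx_{k+1}^2\Prb(\A_k),
\end{equation}
where $x_{k+1}=2x_k$.

In an epoch without a follower, every arm is drawn from $q_t$, and $\omega>1/8$. Lemma~\ref{lem:cost} with $\Gamma=0$ bounds its expected regret by $4(1+\omega)n/x\leq36Qx^2$. So \eqref{eq:epoch} holds for this epoch too.

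Epoch $k+1$ starts only after an alarm in epoch $k$. In expectation, the last two terms of \eqref{eq:epoch} therefore sum over the epochs to at most
\[
36Qx_1^2\leq36(128B^2)^2Qz^4\leq Hz^4/2.
\]

It remains to sum the terms $3B\delta_k$. The errors $\epsilon_k$ decrease by a factor of $2^{3/2}$ per epoch, and $\epsilon_1\leq146n/(512B^3z^3)$. If $z=(n/\theta)^{1/3}$, then $2\epsilon_1\leq\kappa\theta$ and every $\delta_k$ is zero. Otherwise $n=Hz^7$, and
\[
\sum_k3B\delta_k\leq6B\epsilon_1\leq\frac n{2z^3}=\frac{Hz^4}2 .\qedhere
\]
\end{proof}

\subsection{Expected Regret Bound}
A shell is expensive only if it contains many rounds with small flip costs. By Lemma~\ref{lem:credit}(c), the credit is then large enough to pay for it.

\begin{theorem}\label{thm:credit}
Property $(\mathrm P_h)$ holds for every $h\geq0$.
\end{theorem}
\begin{proof}
We use induction on $h$. Write $\alpha=\alpha_h$. By \eqref{eq:const},
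\[
\alpha=H^{3/7}(HB^h)^{1/14}\geq\sqrt H,\qquad\text{and}\qquad 3\sigma_{h-1}=8\alpha\ \text{ if } h\geq1.
\]
We show that the expected regret on each shell of $U$ is at most
\begin{equation}\label{eq:pershell}
3\Lambda\big(\Gamma(S)+\Psi_U(\Gamma,8\alpha)\big).
\end{equation}
Let the shell have size $n$ and level $\theta$.

If $n\leq\theta$, we follow $b$. The regret is zero if $S$ agrees with $b$ on the shell, and at most $n\leq\Gamma(S)$ otherwise. This case covers the last shell, whose level is at least $T$.

Now let $n>\theta$. All flip costs in the shell are at most $\max\{2\theta,1\}$, so Lemma~\ref{lem:credit}(c) gives
\begin{equation}\label{eq:pay}
\Psi_U(\Gamma,8\alpha)\geq\min\{\alpha\sqrt n,\ \alpha^2n/\theta\}.
\end{equation}
If $n\leq H$, the regret is at most $n$. We have $n\leq\sqrt{Hn}\leq\alpha\sqrt n$ and $n\leq H\leq\alpha^2n/\theta$, so \eqref{eq:pershell} follows from \eqref{eq:pay}. No other case occurs when $h=0$.

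If $n>H$, let $c=H^{3/7}n^{4/7}$. Since $n\leq HB^h$, we have $c\leq\alpha\sqrt n$. The last term in Lemma~\ref{lem:shell} equals
\[
c\min\{1,(c/\theta)^{4/3}\}\leq\min\{c,c^2/\theta\}\leq\Psi_U(\Gamma,8\alpha).
\]
Thus Lemma~\ref{lem:shell} and the induction hypothesis give \eqref{eq:pershell}.

Finally, sum \eqref{eq:pershell} over the $\Lambda$ shells. Since $3\Lambda^2\Gamma=\gap F$, Lemma~\ref{lem:credit}(a) shows that the sum is $\gap F(S)+\Psi_U(F,24\Lambda^2\alpha)$. This is \eqref{eq:P}.
\end{proof}

\begin{theorem}\label{thm:main}
For every competition class $\C$, every fixed sequence of real losses with range $D$, and every $S\in\C$, the algorithm of Section~\ref{sec:range} satisfies
\[
\E[R_S]=O\big(D\,M^{3/7}\,W^{13/14}\,T^{4/7}\log^{77}T\big),
\]
with an absolute implied constant. It makes $O(T\log T)$ oracle calls per round, and its remaining computation is polynomial in $M$ and $T$.
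\end{theorem}
\begin{proof}
First consider a top-level call with losses in $[0,1]$. If $T\leq H$, its regret is at most $T\leq H^{3/7}T^{4/7}$. Otherwise $HB^h<BT$, so $\sigma_h\leq216\Lambda^4H^{3/7}T^{1/14}$, and we apply Theorem~\ref{thm:credit} with $F=0$ and Lemma~\ref{lem:credit}(b). In both cases the expected regret is at most
\[
R_0=648\,\Lambda^{9/2}H^{3/7}W^{1/2}T^{4/7}.
\]
Since $H=O(\Lambda^{169}MW)$, this has the claimed order.

Now consider general losses. If $M\geq T$, the bound $DT$ suffices, so let $M<T$. Condition on the times and arms of the probes. This fixes the windows, the restart times and the loss vectors faced by each top-level call, which we extend by zeros after the call is discarded. While the window is $J$, the expected regret on the clipped losses outside probes is thus at most $|J|R_0$. Each reset at least doubles the length that $I$ had at the previous reset, and $|I|\leq D$. The window lengths therefore sum to at most $6D$.

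For $t\geq2$, let $d_t$ be the largest distance from a loss $l_{t,m}$ to the interval $I$ before round $t$. Clipping changes the regret of that round by at most $2d_t$. With conditional probability at least $p/M$, the round is a probe of an arm attaining $d_t$, in which case $|I|$ grows by $d_t$. Hence $\E\sum_td_t\leq DM/p$. The probes themselves cost at most $D(1+pT)$ in expectation. Altogether,
\[
\E[R_S]\leq D\big(6R_0+3\sqrt{MT}+1\big),
\]
and $\sqrt{MT}\leq M^{3/7}T^{4/7}$.

Each round is handled by at most one call at each of the $O(\log T)$ depths. A call uses at most $T+2$ oracle queries in its first round to form its handicap and shells. Its explorer uses at most $Mx+2\leq T+2$ queries per round, because $Qx^3\leq n$. Every query is a $T\times M$ table that is built in polynomial time.
\end{proof}

\section{Discussions and Conclusion}\label{sec:conc}

\begin{corollary}
Consider contextual bandits with $M$ actions, a known sequence of contexts, and losses in $[0,1]$ chosen by a non-adaptive adversary. For every class of $N\geq2$ policies, an oracle-efficient algorithm has expected regret
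\[
\widetilde O\big(M^{3/7}(\log N)^{13/14}\,T^{4/7}\big).
\]
An oracle that returns only the minimum value, as in \cite{slks}, is sufficient.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to the set of arm sequences that the policies produce on the contexts. A minimizer can be recovered from $O(MT)$ value queries. Fix its arms one round at a time, and forbid the other arms with a penalty larger than twice the sum of the absolute entries of the table.
\end{proof}

\begin{remark}
The algorithm is exactly translation and scale invariant. Replacing every loss $l$ by $al+c$, with $a>0$, transforms $I$ and $J$ in the same way and leaves the normalized losses unchanged. With the same random draws, the algorithm selects the same arms.
\end{remark}

\begin{remark}
The result improves the exponent of $T$, and it is not a practical algorithm. Its constants and logarithmic factor are very large, and we have not optimized them. Up to logarithms, the bound is smaller than $T^{2/3}(MW)^{1/3}$ when $T\geq MW^{25/4}$. The proof of Lemma~\ref{lem:follower} needs the losses to be independent of the perturbations in \eqref{eq:child}, so we make no claim against adaptive adversaries.
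\end{remark}

We have shown that $T^{2/3}$ is not the limit of oracle-efficient bandit learning against a general competition class, even when nothing is known about the range of the losses. We have not reached the $\sqrt T$ rate asked for in \cite{slks}. The optimal exponent lies between $1/2$ and $4/7$. In our analysis, $4/7$ comes from balancing the cost in Lemma~\ref{lem:cost} against the accuracy in Lemma~\ref{lem:accuracy}, which makes the explorer the natural component to improve.

\end{document}
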